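# A Short Proof that Hybrid Resets Suffice for Agnostic Policy Learning in Block MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Li and Sekhari [KLS25] proved that agnostic policy learning in Block MDPs has polynomial sample complexity when the learner has both a local simulator and an exploratory reset distribution. We give a one-page proof of this guarantee, using a new algorithm. The algorithm stitches a fixed dataset of transitions into small tabular MDPs, picks the most optimistic one, and checks its best policy with rollouts. The only outside tool is Hoeffding's inequality. The proof improves the sample complexity from $C^4S^{24}A^{30}H^{39}/\varepsilon^{18}$ to $CS^3A^2H^6/\varepsilon^5$, up to logarithms. It also needs the resets to cover only the comparator policy, which answers a question of [KLS25].

## 1 Introduction

In agnostic policy learning, a reinforcement learning agent receives a policy class $\Pi$ and must compete with its best member. The class need not contain an optimal policy, and the agent has no model of the values or the dynamics.

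Krishnamurthy, Li and Sekhari [KLS25] showed that the difficulty of this task depends on how the agent may access the environment. They proved exponential lower bounds for a local simulator alone and for exploratory resets alone. Their main theorem says that the two together, called *hybrid resets*, make Block MDPs learnable.

The proof of that theorem is long. Its algorithm, PLHR, works backward through the layers to build a tabular model that is accurate for all of $\Pi$. The analysis takes nineteen lemmas [KLS25, Appendix F]. It uses maximally distinguishing test policies, connected components of a decoder graph, projected measures, and a regret bound for mirror descent. The result also appears in the thesis [Li25], and we know of no other proof.

In this paper we show that these tools can be avoided. Our contributions, summarized in Table 1, are:

1. **A short proof.** We prove the guarantee with one concentration lemma, one telescoping identity, and one counting argument (Theorem 2).
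2. **Weaker coverage.** The same proof replaces pushforward concentrability with concentrability, as asked in [KLS25, Section 7]. Coverage of a single comparator policy is enough.
3. **The policy emulator.** PLHR also produces a model that evaluates every policy in $\Pi$. A variant of our algorithm does too (Proposition 1), although the main proof does not need this.

| | Coverage of the resets | Samples, up to logarithms |
|---|---|---|
| PLHR [KLS25] | every transition of the MDP | $C^4S^{24}A^{30}H^{39}/\varepsilon^{18}$ |
| Stitch (Theorem 2) | latent states of one comparator | $CS^3A^2H^6/\varepsilon^5$ |

*Table 1: Guarantees for Block MDPs under hybrid resets. In each row, $C$ is the corresponding coverage coefficient.*

**Paper Outline.** Section 2 fixes the setting and Section 3 states the results. Section 4 gives the algorithm, and Section 5 lists open problems. Appendix A credits related work. The complete proof is in Appendix B, and the emulator is in Appendix C.

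## 2 Preliminaries

### 2.1 Markov Decision Process

**Markov Decision Process.** The observation space $\mathcal X$ has disjoint layers $\mathcal X_1,\dots,\mathcal X_H$. There are $A$ actions, and the initial distribution is $d_1$. Playing $a$ at $x\in\mathcal X_h$ produces a *transition* $(r,x')$, with reward $r\ge 0$ and next observation $x'\sim P(\cdot\mid x,a)$ in layer $h+1$. We write $\mathbb E_{x,a}$ for expectation over this transition.

After layer $H$ the process enters a terminal state $\bot$, at which all value functions are zero. The total reward of any episode is at most $1$. A policy $\pi:\mathcal X\to\Delta(\mathcal A)$ has value functions $V^\pi(x)$ and $Q^\pi(x,a)$, which satisfy

$$Q^\pi(x,a)=\mathbb E_{x,a}[r+V^\pi(x')],\qquad V^\pi(x)=\sum_a\pi(a\mid x)\,Q^\pi(x,a).$$

We write $V^\pi$ for its value from $d_1$, and $d_h^\pi$ for the law of its observation at layer $h$. The learner is given a finite policy class $\Pi$.

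**Block MDPs.** In a Block MDP [JKA+17, DKJ+19], an unknown decoder $\phi$ maps each observation to one of at most $S$ latent states, each belonging to a single layer. Call $x$ and $z$ *twins* if $\phi(x)=\phi(z)$. We use only the following property of the model:

$$\text{if $x$ and $z$ are twins, then $(r,x')$ has the same law under $(x,a)$ and $(z,a)$, for every $a$.}\tag{1}$$

In particular, $Q^\pi(x,a)$ depends on $x$ only through $\phi(x)$.

### 2.2 Interaction Model and Sample Complexity

**Hybrid Resets.** The learner may start an episode from $d_1$, from a reset distribution $\mu_h\in\Delta(\mathcal X_h)$, or from any observation it has already seen. Each episode counts as one sample. A policy $\widehat\pi$ is *$\varepsilon$-optimal* if $V^{\widehat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$.

**Coverage.** The learner can sample $d_1$, so we take $\mu_1=d_1$. The concentrability and pushforward concentrability [XJ21] coefficients are

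$$C_{\mathsf{conc}}=\max_{\pi\in\Pi,\ h\le H}\Big\|\frac{d_h^\pi}{\mu_h}\Big\|_\infty,\qquad C_{\mathsf{push}}=\sup_{h<H,\ x\in\mathcal X_h,\ a}\Big\|\frac{P(\cdot\mid x,a)}{\mu_{h+1}}\Big\|_\infty .$$

**Definition 1 (Covered Policy).** For $C\ge1$, a policy $\pi$ is *$C$-covered* if $d_h^\pi(\phi^{-1}(s))\le C\,\mu_h(\phi^{-1}(s))$ for every layer $h$ and latent state $s$.

Every policy in $\Pi$ is $C_{\mathsf{conc}}$-covered. It is also $C_{\mathsf{push}}$-covered, because $d_{h+1}^\pi$ is a mixture of the distributions $P(\cdot\mid x,a)$.

**Conventions.** We assume that $\mathcal X_1$ consists of a single observation $x_1$. To arrange this, prepend a dummy layer whose actions all give reward $0$ and lead to $d_1$. This increases $H$ and $S$ by one, and it preserves values and coverage.

If $S$ instead counts latent states per layer, replace $S$ by $SH$. If only the individual rewards lie in $[0,1]$, divide them and $\varepsilon$ by $H$. Even with both changes, the exponent of $H$ in our bound is $14$.

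## 3 Technical Overview of Results

### 3.1 Question 1: Must we evaluate every policy?

The result we reprove is the following.

**Theorem 1** ([KLS25, Theorem 4]). *Consider a Block MDP and any finite class $\Pi$. Suppose that $\mu$ has pushforward concentrability $C_{\mathsf{push}}$ and that each $\mu_h$ is a mixture of emission distributions. Then an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ from*

$$\frac{C_{\mathsf{push}}^4S^{24}A^{30}H^{39}}{\varepsilon^{18}}\cdot\mathrm{polylog}(C_{\mathsf{push}},S,A,H,|\Pi|,\varepsilon^{-1},\delta^{-1})$$

*samples under hybrid resets.*

In [KLS25] this guarantee is attained by PLHR. We attain it with a different algorithm, Stitch, and do not reanalyze PLHR. Like PLHR, Stitch takes bounds on $S$ and on the coverage coefficient as inputs.

#### ▶ Result 1: Checking $S^2$ Optimistic Policies Suffices

**Theorem 2.** *Consider a Block MDP, any finite class $\Pi$, and any reset distributions $\mu$. Let $C\ge 1$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Stitch (Algorithm 1) with $\eta=\varepsilon/(11H)$ returns $\widehat\pi\in\Pi$ such that*

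$$V^{\widehat\pi}\ge V^\pi-\varepsilon\qquad\text{for every $C$-covered }\pi\in\Pi .$$

*The number of samples it draws under hybrid resets is at most*

$$\frac{CS^3A^2H^6}{\varepsilon^5}\cdot\mathrm{polylog}(C,S,A,H,|\Pi|,\varepsilon^{-1},\delta^{-1}).$$

The proof is in Appendix B. Taking $C=C_{\mathsf{push}}$ gives Theorem 1, with no mixture assumption and a smaller exponent on each of $C_{\mathsf{push}},S,A,H$ and $1/\varepsilon$. Taking $C=C_{\mathsf{conc}}$ answers the question about concentrability.

**Key Technical Insights.** From PLHR we keep the idea of sampling representative observations from $\mu$ and comparing other observations to them by rollouts. Two changes shorten the argument.

- *Borrow the dynamics, keep the observation.* PLHR replaces sampled successors with a distribution over representatives. A policy may act differently on twins, so that distribution must be fitted to match the action frequencies of every policy. We keep each successor $y$ in the model and let the policy act on $y$ itself. Only the ensuing transition is borrowed from a representative, so there is nothing to fit.
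- *Be optimistic about the decoding.* We maximize the estimated value jointly over policies and surviving choices of representatives. The correct choice always survives, so it is enough to check that one policy's value is not overestimated. A failed check separates two latent states permanently, which can happen fewer than $S^2$ times.

### 3.2 Question 2: Can we still build a policy emulator?

A *policy emulator* [KLS25] is a small tabular MDP in which every policy in $\Pi$ has approximately its true value. Theorem 2 does not need one. Under the coverage hypothesis of Theorem 1, we can still obtain one at the same cost.

#### ▶ Result 2: An Emulator from the Same Loop

**Proposition 1.** *Consider a Block MDP with $C_{\mathsf{push}}\le C$. A variant of Stitch with the sample complexity of Theorem 2 returns a tabular MDP in which episodes may end early. With probability at least $1-2\delta$, its values $\widehat V^\pi$ satisfy $\max_{\pi\in\Pi}|\widehat V^\pi-V^\pi|\le\varepsilon$.*

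The proof is in Appendix C.

## 4 Stitch: The Algorithm

### 4.1 Stitched MDPs

Stitch first draws a set $Z_h$ of *anchors* from each $\mu_h$. For every anchor $z$ and action $a$, it then stores a list $D(z,a)$ of sampled transitions. We write $\widehat{\mathbb E}_{z,a}$ for the average over this list. By convention, $D(\bot,a)$ has the single entry $(0,\bot)$.

Let $Y_1=\{x_1\}$. For $2\le h\le H$, let $Y_h$ be the set of layer-$h$ observations that occur as successors in the lists. Put $Y=\bigcup_hY_h$ and $Z=\bigcup_hZ_h$.

A *link* is a pair $(y,z)\in Y_h\times Z_h$, and stands for the guess that $y$ and $z$ are twins. The algorithm maintains a set $L$ of links that it has not yet refuted.

**Definition 2 (Stitched MDP).** A map $\rho:Y\to Z\cup\{\bot\}$ is *allowed* by $L$ if every $y$ has $(y,\rho(y))\in L$ or $\rho(y)=\bot$. The *stitched MDP* $\widehat M_\rho$ has states $Y$, starts at $x_1$, and ends on reaching $\bot$. Playing $a$ at $y$ produces a uniformly random entry of $D(\rho(y),a)$. We write $\widehat V_\rho^\pi$ for the value of $\pi$ in $\widehat M_\rho$.

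### 4.2 Algorithm Overview

Given a tolerance $\eta$, set

$$n=\Big\lceil\frac{CS}{\eta}\ln\frac{3S}{\delta}\Big\rceil,\qquad m=\Big\lceil\frac1{\eta^2}\ln\frac{12HnA|\Pi|}{\delta}\Big\rceil,\qquad k=\Big\lceil\frac1{\eta^2}\ln\frac{12S^2HnA^2m}{\delta}\Big\rceil .$$

> **Algorithm 1: Stitch**
>
> 1. For each $h$, draw $n$ independent observations from $\mu_h$ to form $Z_h$.
> 2. For each $z\in Z$ and action $a$, draw $m$ independent transitions from $(z,a)$ to form $D(z,a)$.
> 3. Set $L=\bigcup_h Y_h\times Z_h$.
> 4. For $t=1,\dots,S^2$:
>    - **Plan.** Choose $(\pi_t,\rho_t)$ to maximize $\widehat V_\rho^\pi$ over $\pi\in\Pi$ and maps $\rho$ allowed by $L$.
>    - **Test.** For each $x\in Y\cup Z$ and action $a$, let $q_t(x,a)$ be the mean return of $k$ fresh episodes that play $a$ at $x$ and then follow $\pi_t$. Set $g_t(y,z)=\max_a|q_t(y,a)-q_t(z,a)|$.
>    - **Stop.** If $g_t(y,z)\le6\eta$ for every $(y,z)\in L$, return $\pi_t$.
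>    - **Eliminate.** Otherwise, delete from $L$ every link with $g_t(y,z)>2\eta$.
> 5. If no round stopped, return any policy in $\Pi$.

The lists are drawn once, and only $L$ carries over between rounds. Planning uses no samples.

## 5 Discussion

Hybrid resets let the learner test a guess about latent states on any single policy, and optimism tells it which policy to test. Two questions remain.

- *Beyond Block MDPs.* Our bound on the number of rounds counts pairs of latent states. We do not address the question of [KLS25] about low-rank MDPs, where an observation may have no twin.
- *Computation.* For a fixed policy, the best allowed map can be found by backward induction. The outer maximization still searches over $\Pi$, as PLHR does. We do not know whether a standard classification oracle would suffice.

## References

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.

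[BKSN03] J. A. Bagnell, S. Kakade, J. Schneider, and A. Ng. Policy search by dynamic programming. *NeurIPS*, 2003.

[DKJ+19] S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, and J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[JKA+17] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[KAL16] A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

[KL02] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[KLS25] A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405. Extended abstract in *COLT*, 2025.

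[KMN99] M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

[KS02] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[Li25] G. Li. *Agnostic Reinforcement Learning: Foundations and Algorithms*. PhD thesis, TTIC, 2025. arXiv:2506.01884.

[Li26] G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

[MFR24] Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

[RZM+21] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

[WAJ+21] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021.

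[XJ21] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

## A Additional Related Works

**Policy Learning with Resets.** Exploratory resets go back to [KL02, BKSN03]. Li [Li26] gives superpolynomial lower bounds for such resets alone, even when $\Pi$ contains an optimal policy. The closest work to ours is [KLS25]. Our anchors are their emulator states, and our links play the role of the edges in their decoder graph. Their deterministic warmup also measures progress by deleting wrong guesses. We use none of their lemmas.

**Optimism and Elimination.** Choosing an optimistic hypothesis, testing its policy, and eliminating on failure is the template of OLIVE [JKA+17]. TensorPlan [WAJ+21] and SimGolf [MFR24] combine optimism with a local simulator. These methods search a given class of value functions. Our hypotheses are maps between sampled observations, so no such class is needed.

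**Reusing and Merging States.** Evaluating many policies on stored transitions is the idea behind trajectory trees [KMN99]. Treating states as equal until a test separates them is familiar from automata learning [Ang87]. Value-based tests of this kind appear in [KAL16] for deterministic latent dynamics.

**Analysis Tools.** Lemma 2 is a form of the standard simulation lemma, and stopping the process at unknown states follows [KS02]. Definition 1 is a latent-state version of single-policy concentrability from offline RL [RZM+21].

## B Proof of Main Upper Bound

### B.1 Preliminaries

Let $B=\{x\in\mathcal X:\phi(x)\notin\phi(Z)\}$ be the set of observations that have no twin among the anchors. Let $W^\pi(x)$ be the expected reward that $\pi$ collects in the true MDP, starting from $x$, before it first visits $B$. Then $0\le W^\pi(x)\le V^\pi(x)$, and

$$W^\pi(x)=\begin{cases}0&\text{if }x\in B,\\ \sum_a\pi(a\mid x)\,\mathbb E_{x,a}[r+W^\pi(x')]&\text{if }x\notin B.\end{cases}\tag{2}$$

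Define the *true gap* of a link by $\gamma^\pi(y,z)=\max_a|Q^\pi(y,a)-Q^\pi(z,a)|$. By (1), for fixed $\pi$ it depends only on the link's *type* $(\phi(y),\phi(z))$, and it is zero for twins.

We use Hoeffding's inequality [Hoe63]: the mean of $N$ i.i.d. variables in $[0,1]$ deviates from its expectation by more than $\eta$ with probability at most $2e^{-2N\eta^2}$.

### B.2 Supporting Lemmas

**Lemma 1 (Sampling).** *With probability at least $1-\delta$, all of the following hold.*

*(a) $\sum_h\mu_h(B)\le\eta/C$.*

*(b) For every anchor $z$, action $a$, policy $\pi\in\Pi$, and function $f\in\{V^\pi,W^\pi\}$,*

$$\big|\widehat{\mathbb E}_{z,a}[r+f(x')]-\mathbb E_{z,a}[r+f(x')]\big|\le\eta .$$

*(c) Every estimate that the algorithm computes satisfies $|q_t(x,a)-Q^{\pi_t}(x,a)|\le\eta$.*

*Proof.* We show that each part fails with probability at most $\delta/3$.

(a) A latent state with reset mass at least $\eta/(CS)$ receives no anchor with probability at most $e^{-n\eta/(CS)}\le\delta/(3S)$. Take a union bound over these states. The remaining latent states have total mass at most $\eta/C$.

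(b) Condition on the anchors, which fixes $B$ and every $W^\pi$. Each list consists of $m$ i.i.d. transitions. The variable $r+V^\pi(x')$ is a conditional expectation of an episode's return, so $r+f(x')\in[0,1]$. Apply Hoeffding's inequality and a union bound over at most $2HnA|\Pi|$ triples $(z,a,f)$.

(c) Conditioned on the history before a Test step, $\pi_t$ is fixed and the $k$ returns behind each estimate are i.i.d. Since $|Y\cup Z|\le Hn+HnAm\le2HnAm$, there are at most $2S^2HnA^2m$ estimates. Apply Hoeffding's inequality and a union bound. ∎

**Lemma 2 (Simulation).** *Fix a policy $\pi$, an allowed map $\rho$, and a function $f$ with $f(\bot)=0$. For $y\in Y$, define the residual*

$$\Delta(y)=\sum_a\pi(a\mid y)\,\widehat{\mathbb E}_{\rho(y),a}[r+f(x')]-f(y).$$

*Then $\widehat V_\rho^\pi-f(x_1)$ is the expected sum of $\Delta(y)$ over the at most $H$ states $y\in Y$ that $\pi$ visits in $\widehat M_\rho$.*

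*Proof.* Let $y_1=x_1,y_2,\dots,y_{H+1}=\bot$ be the trajectory, padded with $\bot$ and zero rewards if it ends early. Then

$$\sum_{h=1}^Hr_h-f(x_1)=\sum_{h=1}^H\big(r_h+f(y_{h+1})-f(y_h)\big).$$

Given $y_h$, the $h$-th summand has mean $\Delta(y_h)$ if $y_h\ne\bot$, and is zero otherwise. ∎

**Lemma 3 (Elimination).** *Suppose that Lemma 1(c) holds. Then no link between twins is ever deleted. Moreover, the algorithm stops in some round $t\le S^2$, and at that time $\gamma^{\pi_t}(y,z)\le8\eta$ for every $(y,z)\in L$.*

*Proof.* In every round, $|g_t-\gamma^{\pi_t}|\le2\eta$ on all links. A link between twins therefore has $g_t\le2\eta$ and is kept.

If round $t$ does not stop, some link in $L$ has $g_t>6\eta$, and hence true gap greater than $4\eta$. Every link of the same type has the same true gap, so it has $g_t>2\eta$ and is deleted. Thus an entire type $(s,s')$ with $s\ne s'$ disappears from $L$. There are fewer than $S^2$ such types, so some round $t\le S^2$ stops. In that round, $\gamma^{\pi_t}\le g_t+2\eta\le8\eta$ on $L$. ∎

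### B.3 Proof of Theorem 2

Work on the event of Lemma 1. Let $t$ be the stopping round given by Lemma 3, and fix a $C$-covered policy $\pi\in\Pi$.

**The Planned Value Is Large.** The set $B$ is a union of sets $\phi^{-1}(s)$. By Definition 1 and Lemma 1(a), the policy $\pi$ visits $B$ in the true MDP with probability at most

$$\sum_hd_h^\pi(B)\le C\sum_h\mu_h(B)\le\eta .$$

Returns are at most $1$, so $W^\pi(x_1)\ge V^\pi-\eta$.

Let $\rho^\circ$ send each $y\in Y\setminus B$ to a twin anchor, and each $y\in Y\cap B$ to $\bot$. By Lemma 3, this map is allowed in round $t$. Apply Lemma 2 to $\pi$, $\rho^\circ$ and $f=W^\pi$.

- If $y\in B$, then $\Delta(y)=0$ by (2).
- If $y\notin B$, then (1) and (2) give $W^\pi(y)=\sum_a\pi(a\mid y)\,\mathbb E_{\rho^\circ(y),a}[r+W^\pi(x')]$. Hence $\Delta(y)\ge-\eta$ by Lemma 1(b).

Since $(\pi_t,\rho_t)$ is a maximizer,

$$\widehat V_{\rho_t}^{\pi_t}\ \ge\ \widehat V_{\rho^\circ}^{\pi}\ \ge\ W^\pi(x_1)-H\eta\ \ge\ V^\pi-(H+1)\eta.\tag{3}$$

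**The Planned Value Is Nearly Attained.** Apply Lemma 2 to $\pi_t$, $\rho_t$ and $f=V^{\pi_t}$.

- If $\rho_t(y)=\bot$, then $\Delta(y)=-V^{\pi_t}(y)\le0$.
- If $\rho_t(y)=z$ is an anchor, then $(y,z)\in L$. Lemma 1(b) and Lemma 3 give

$$\Delta(y)\le\eta+\sum_a\pi_t(a\mid y)\big(Q^{\pi_t}(z,a)-Q^{\pi_t}(y,a)\big)\le9\eta .$$

Therefore

$$\widehat V_{\rho_t}^{\pi_t}\le V^{\pi_t}+9H\eta.\tag{4}$$

Together, (3) and (4) give $V^{\pi_t}\ge V^\pi-(10H+1)\eta\ge V^\pi-\varepsilon$.

**Final Sample Complexity Bound.** The anchors cost $Hn$ samples and the lists cost at most $HnAm$. The tests cost at most $S^2\cdot2HnAm\cdot Ak$. With $\eta=\varepsilon/(11H)$, the total is at most

$$4S^2HA^2\,nmk\ \le\ \frac{CS^3A^2H^6}{\varepsilon^5}\cdot\mathrm{polylog}(C,S,A,H,|\Pi|,\varepsilon^{-1},\delta^{-1}).\qquad∎$$

## C Proof of Proposition 1

Call an allowed map $\rho$ *full* if $\rho(y)=\bot$ only when $y$ has no link in $L$. Run Algorithm 1 with $\eta=\varepsilon/(25H)$ and two changes.

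- In the Plan step, choose $\pi_t$ by maximizing the disagreement $|\widehat V_\rho^\pi-\widehat V_{\rho'}^\pi|$ over $\pi\in\Pi$ and full maps $\rho,\rho'$.
- At the end, return $\widehat M_\rho$ for any full $\rho$.

Lemmas 1–3 and the sample count do not depend on the rule for choosing $\pi_t$, so they still apply. Work on the event of Lemma 1, and let $t$ be the stopping round.

**Visits to $B$ Are Rare.** Lemma 1(a) and $C_{\mathsf{push}}\le C$ give $P(B\mid z,a)\le\eta$ for every anchor $z$ and action $a$. Apply Hoeffding's inequality conditionally on the anchors, with a union bound over at most $HnA$ lists. Except with further probability $\delta$, at most a $2\eta$ fraction of each list has its successor in $B$. Since $x_1\notin B$, any policy in any stitched MDP then makes at most $2H\eta$ visits to $B$ in expectation.

**Error of a Full Map.** Fix $\pi\in\Pi$ and a full $\rho$, and apply Lemma 2 with $f=V^\pi$. The residual is a difference of two numbers in $[0,1]$, so $|\Delta|\le1$ everywhere. If $y\notin B$, its link to a twin survives, so $\rho(y)$ is an anchor. Lemma 1(b) then gives $|\Delta(y)|\le\eta+\gamma^\pi(y,\rho(y))$. Hence

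$$|\widehat V_\rho^\pi-V^\pi|\le3H\eta+H\max_{y\in Y\setminus B}\gamma^\pi(y,\rho(y)).\tag{5}$$

**Final Bound.** By (5) and Lemma 3, every full map evaluates $\pi_t$ to within $11H\eta$. Since $\pi_t$ maximizes the disagreement, any two full maps agree to within $22H\eta$ on every policy in $\Pi$.

Some full map sends each $y\in Y\setminus B$ to a twin. By (5), that map evaluates every policy in $\Pi$ to within $3H\eta$. The returned MDP therefore has error at most $25H\eta=\varepsilon$ on all of $\Pi$. ∎
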